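\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\vx}{\mathbf x}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hel}{\operatorname{Hel}}
\newcommand{\cum}{\operatorname{cum}}

\title{The Exact Sample Complexity Exponent of\\ Mutual Information for Strongly Dependent Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the number of samples needed to estimate mutual information (MI) must grow with its true value $I$. For noisy functional relationships of any dimension and any H\"older smoothness, with both the function and the noise law unknown, the optimal sample size at small fixed additive error is $e^{(\gamma+o(1))I}$, and we give $\gamma$ in closed form. Thus local linearity does not allow any estimator to escape exponential growth. Nevertheless, MI can be measured from exponentially fewer samples than are needed to learn the relationship to within its noise level. For two scalar variables related by a twice differentiable function, the optimal exponent is $1/3$, while the KSG estimator requires at least $1$ and its local non-uniformity correction requires at least $1/2$. The optimal estimators use only rare close pairs and nearly collinear triples to measure the noise. A matching lower bound shows that no other use of the data does better.
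\end{abstract}

\section{Introduction}

Mutual information places relationships of very different shapes on one scale, so it is a natural score for picking out the strongest relationships in a data set \citep{reshef,kinney}. In this application we must estimate MI from i.i.d.\ samples precisely when it is large. The joint density then concentrates near a curve or surface, and guarantees that assume a bounded smooth density say nothing.

\citet{gao15} showed that the popular $k$-nearest-neighbor (kNN) estimators, including the KSG estimator of \citet{kraskov}, need a sample size exponential in the true MI. They traced this to an assumption of local uniformity and replaced it by local linearity. The resulting local non-uniformity correction (LNC) performs far better on data of the form $Y=f(X)+\text{noise}$. This leaves a basic question open. For smooth relationships, how much of the exponential cost is due to the estimator, and how much is unavoidable? We answer this question for every dimension and smoothness.

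Our first contribution is an exponential lower bound that applies to \emph{all} estimators. It rests on a difference between entropy and variance. Two samples with nearly equal inputs reveal the difference of two noise values. The law of this difference determines the variance of the noise, but not its entropy. We bound the information that arbitrary configurations of samples carry about the missing part.

Our second contribution is an estimator that attains the bound. It never resolves $f$ to the noise level. Instead it recovers cumulants of the noise from rare configurations in which $f$ almost cancels. Nearly collinear triples are optimal in low dimension, and close pairs are optimal in high dimension. For twice differentiable relationships the change occurs at five input variables.

Sec.~\ref{sec:setting} gives the model and the main theorem. Sec.~\ref{sec:lim} presents the limitations of all estimators, and of LNC in particular. Sec.~\ref{sec:est} describes the optimal estimators, and Sec.~\ref{sec:ex} evaluates the exponent in examples. Related work and open questions follow. The longer proofs are in the appendices.

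\section{Estimation of Entropic Measures under Strong Dependence}\label{sec:setting}

\subsection{Basic Definitions}

Let $\vx=(X,Y)\in\R^d\times\R^m$, and let $H$ denote differential entropy in nats. As in \citet{gao15}, MI means the total correlation
\begin{equation}\label{eq:mi}
I(\vx)=\sum_{j=1}^{d+m}H(x_j)-H(\vx)=\sum_{j=1}^{d+m}H(x_j)-H(X)-H(Y|X).
\end{equation}
If $m=1$ and $X$ has independent coordinates, this is the usual $I(X:Y)$. We study noisy functional relationships
\[
Y=f(X)+\sigma\xi,\qquad 0<\sigma\le1 ,
\]
where $f$, $\sigma$ and the laws of $X$ and $\xi$ are all unknown.

Even a marginal entropy cannot be estimated uniformly without some regularity, and we assume very little. Let $\K_B$ be the set of densities $q$, on a Euclidean space given by the context, such that
\[
\int e^{|z|^2/B}q(z)\,dz\le B,\qquad \mathcal R(q):=\int|\hat q(u)|^2\log(e+|u|)\,du\le B .
\]
Here $\hat q$ is the characteristic function. Any uniform density on a cube and any Gaussian density belongs to $\K_B$ for large $B$. The norm $\|f\|_{C^s}$ controls the derivatives of order at most $\lceil s\rceil-1$ and the H\"older constant, of exponent $s-\lceil s\rceil+1$, of the highest ones. Our model class is defined by four conditions.
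\begin{itemize}
\item[(A1)] $X$ has a density on $[0,1]^d$ with values in $[1/B,B]$.
\item[(A2)] $\|f\|_{C^s}\le B$.
\item[(A3)] $\xi$ is centered, is independent of $X$, and has a density in $\K_B$.
\item[(A4)] The densities of $X$ and of each coordinate $x_j$ are in $\K_B$.
\end{itemize}
We also consider the smaller class with \emph{symmetric noise}, where $\xi$ and $-\xi$ have the same law. In the larger class with \emph{input-dependent noise}, (A3) is replaced by the requirement that the conditional densities $p_x$ of $\xi$ given $X=x$ are centered, lie in $\K_B$, and satisfy $\|p_x-p_{x'}\|_1\le B|x-x'|$.

We write $a\wedge b=\min(a,b)$. Constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on fixed parameters, but not on the sample size $N$, on $\sigma$, or on the law within the class.

\subsection{Sample Complexity}

Let $N^*(I)$ be the smallest $N$ for which some estimator based on $N$ i.i.d.\ samples satisfies $\Pr(|\hat I-I(\vx)|\le\eps)\ge2/3$ for every law in the class with $I(\vx)\le I$. Define
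\begin{equation}\label{eq:beta}
\beta_2=\frac{d}{s\wedge1},\qquad
\beta_3=\frac{d+1}{s\wedge2}+\frac{d-1}{s\wedge1},\qquad
\beta=\min\{\beta_2+2,\ \beta_3\},
\end{equation}
and
\[
\gamma(b)=\frac1m\left(\frac sd+\frac1b\right)^{-1}.
\]

\begin{theorem}[Exact exponent]\label{thm:main}
For all $s>0$ and $d,m\ge1$ there are $B_0,\eps_0>0$ such that the following hold for every fixed $B\ge B_0$ and $0<\eps\le\eps_0$, as $I\to\infty$.
\begin{itemize}
\item[(i)] Under (A1)--(A4), $N^*(I)=\exp\{(\gamma(\beta)+o(1))I\}$.
\item[(ii)] With symmetric noise, $N^*(I)=\exp\{(\gamma(\beta_2)+o(1))I\}$.
\item[(iii)] If $\beta_3\le\beta_2+2$, for example if $s\ge2$ and $d\le5$, then the formula in (i) also holds with input-dependent noise.
\end{itemize}
\end{theorem}

The theorem follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}, as shown at the end of Sec.~\ref{sec:est}.

\subsection{From Cumulants to Mutual Information}

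Let $\kappa_k$ denote the $k$th cumulant tensor. Entropy can be recovered from finitely many cumulants, even if we discard all those from order three up to any prescribed order.

\begin{lemma}\label{lem:decode}
The set $\K_B$ is compact in $L^1$, and the entropy and all moments are continuous on it. For every $k_0\ge3$ and $\eps>0$ there are $k_1\ge k_0$, $\eta>0$ and a measurable function $\Phi$ with the following property. If $\xi$ has a density in $\K_B$, $\sigma>0$, and
\[
|\hat\kappa_k-\kappa_k(\sigma\xi)|\le\eta\sigma^k\quad\text{for all }k\in\{1,2\}\cup\{k_0,\dots,k_1\},
\]
then $|\Phi(\hat\kappa)-H(\sigma\xi)|\le\eps$.
\end{lemma}

The proof is in Appendix~\ref{app:decode}. Since entropy is bounded on $\K_B$, Eq.~\ref{eq:mi} gives, in all three classes,
\begin{equation}\label{eq:size}
I(\vx)=m\log(1/\sigma)+O(1).
\end{equation}
Applying $\Phi$ to sample cumulants estimates $H(X)$ and each $H(x_j)$ to any fixed accuracy, with probability tending to one uniformly over the class. The difficulty therefore lies entirely in $H(Y|X)$.

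\section{Limitations of All MI Estimators}\label{sec:lim}

We state two limitations and then explain where the exponent comes from. The first holds even if the input law and the noise scale are known.

\begin{theorem}\label{thm:lower}
There are $B_0,\eps_0>0$, depending only on $s,d,m$, with the following property. Let $B\ge B_0$ and $\delta>0$, let $N$ be sufficiently large, and fix $\sigma\le N^{-s/d-1/\beta-\delta}$. For every estimator $\hat I$ there is a law satisfying (A1)--(A4), with this $\sigma$ and with $X$ uniform, such that $\Pr(|\hat I-I(\vx)|\le\eps_0)<2/3$. The same holds for the class with symmetric noise, with $\beta_2$ in place of $\beta$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

The second limitation concerns LNC. Around sample $i$, LNC forms the smallest axis-parallel and PCA-aligned rectangles that are centered at the sample and contain its $k$ nearest neighbors. Call their volumes $V(i)$ and $\bar V(i)$. LNC adds a thresholded average of $\log(V(i)/\bar V(i))$ to the KSG estimate. For two variables, \citet[proof of Theorem 3]{gao15} show that $\hat I_{KSG}\le\log N+1$. Hence, for any threshold,
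\begin{equation}\label{eq:lnc}
\hat I_{LNC}\le\log N+1+\frac1N\sum_{i=1}^N\log_+\frac{V(i)}{\bar V(i)} .
\end{equation}

\begin{theorem}\label{thm:lnc}
Let $X\sim\mathcal U(0,1)$ and $Y=X+X^2+\sigma\xi$, with independent $\xi\sim\mathcal U(-1,1)$. For fixed $k\ge2$, uniformly over $\sigma\le1/N$,
\[
\hat I_{LNC}\le2\log N+3\log\log N+O_P(1)\qquad(N\to\infty).
\]
\end{theorem}

\begin{proof}
Put $\ell=C\log N/N$ with $C$ large. With probability tending to one, every $X_i$ has $k$ other inputs within distance $\ell/10$. Then all $k$ nearest neighbors of every sample are within distance $\ell$ of it. On this event $V(i)\le4\ell^2$ and $\bar V(i)\ge T_i$, where $T_i$ is the least area of a triangle formed by distinct samples $i,j,l$ with $|X_j-X_i|\le\ell$.

Given $X_i$, $X_j$ and the noise values, twice the signed area is a quadratic in $X_l$ with leading coefficient $X_j-X_i$. So the area is at most $u$ with probability $\lesssim(u/|X_j-X_i|)^{1/2}$. Integrating over $X_j$ and summing over $j,l$ gives $\Pr(T_i\le u)\lesssim N^2\sqrt{u\ell}$. Therefore $\E\log_+\bigl(1/(N^4\ell T_i)\bigr)=O(1)$. By Markov's inequality, the average in Eq.~\ref{eq:lnc} is at most $\log(4N^4\ell^3)+O_P(1)$, which proves the claim.
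\end{proof}

On this parabola LNC thus needs exponent at least $1/2$, although $1/3$ suffices for the whole class with $s=2$.

The exponent in Theorem~\ref{thm:lower} has the following informal explanation. Inputs are spaced about $h=N^{-1/d}$ apart, and interpolation determines $f$ up to an error $h^s$. Suppose $t=\sigma/h^s\ll1$, so that this error hides the noise. The error cancels down to the noise level in about $Nt^{\beta_2}$ close pairs and in about $Nt^{\beta_3}$ nearly collinear triples. A pair reveals $\xi-\xi'$, whose law gives only the modulus of the characteristic function of $\xi$. For symmetric noise this is enough. In general the phase is needed too. A triple carries a constant amount of information about the phase, while a pair carries about $t^2$. The threshold is therefore $Nt^{\beta_3}+Nt^{\beta_2+2}\approx1$. The main work in the proof is to show that larger configurations do not move it.

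\section{Optimal Estimators}\label{sec:est}

We give three variants, with $b=\beta_3$ (triples), $b=\beta_2+2$ (pairs) and $b=\beta_2$ (pairs, for symmetric noise). Fix $0<\delta<1/(3b)$ and set
\[
h=\lfloor(N/\log^2N)^{1/d}\rfloor^{-1},\qquad\rho=N^{-1/b+\delta},\qquad k_0=\lceil1/\delta\rceil+2 .
\]
Take $k_1$ and $\Phi$ from Lemma~\ref{lem:decode} at accuracy $\eps/4$, and always set $\hat\kappa_1=0$.

\paragraph{Local Polynomial Correction}
Divide $[0,1]^d$ into cells of side $h$, and let $z\in[0,1]^d$ be the rescaled coordinate in a cell. Fix interior nodes at which interpolation by polynomials of degree at most $\lceil s\rceil-1$ is uniquely solvable. Surround them by disjoint boxes, small enough that the interpolation operator stays uniformly bounded as each node moves in its box. In each cell, interpolate the responses at the first point in each box, using the first half of the sample. Then take the first three points of the second half that fall in the cell. Call their coordinates $z_0,z_1,z_2$, and call their residuals from the interpolant $R_0,R_1,R_2$. These residuals can be much larger than the noise.

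\paragraph{Nearly Collinear Triples}
Keep a cell if $|z_1-z_2|\le\rho^{1/(s\wedge2)}$ and
\[
|z_0-\lambda z_1-(1-\lambda)z_2|\le\rho^{1/(s\wedge1)}\quad\text{for some }\lambda\text{ with }|\lambda-\tfrac12|\le1/\log N .
\]
With the $\lambda$ minimizing the left side, put $W=R_0-\lambda R_1-(1-\lambda)R_2$. For $k\ge2$ set
\begin{equation}\label{eq:triple}
\hat\kappa_k=\frac{\kappa^{\rm emp}_k(W)}{1+2(-1/2)^k},
\end{equation}
where ``emp'' refers to the empirical distribution over the kept cells.

\paragraph{Close Pairs}
Keep a cell if $|z_1-z_2|\le\rho^{1/(s\wedge1)}$, and put $D=R_1-R_2$. For symmetric noise use $\hat\kappa_k=\frac12\kappa_k^{\rm emp}(D)$ for all $k\ge2$. For general noise use
\begin{equation}\label{eq:pair}
\hat\kappa_2=\tfrac12\kappa_2^{\rm emp}(D),\qquad
\hat\kappa_k=\cum^{\rm emp}(R_1,\underbrace{D,\dots,D}_{k-1})\quad(k\ge k_0).
\end{equation}
The large interpolation error in $R_1$ can ruin the joint cumulants of low order. At high order its effect on the bias is multiplied by many small factors and vanishes. This is why Lemma~\ref{lem:decode} skips the low orders.

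\begin{algorithm}[h]
\caption{\textbf{Mutual Information Estimation from Pairs or Triples}}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $N$ samples, parameters $s,B,\eps,\delta$, and a variant $b$
\State Estimate $H(X)$ and all $H(x_j)$ by Lemma~\ref{lem:decode}, to total accuracy $\eps/2$
\State Fit the polynomial in each cell and compute the residuals
\State Keep the cells that pass the triple or pair test
\State Compute $\hat\kappa_k$ for $k\in\{2\}\cup\{k_0,\dots,k_1\}$
\State \textbf{Output:} $\hat I=\sum_j\hat H(x_j)-\hat H(X)-\Phi(\hat\kappa)$, or $0$ if a step is undefined
\end{algorithmic}
\end{algorithm}

For input-dependent noise, we apply the triple variant separately in each cube of a fixed, sufficiently fine grid. We then average the values of $\Phi$, weighted by the empirical frequencies of the cubes.

\begin{theorem}\label{thm:upper}
Fix $B$ and $\eps>0$. For each variant, $\Pr(|\hat I-I(\vx)|>\eps)\to0$ as $N\to\infty$, uniformly over the laws satisfying (A1)--(A4) with $\sigma\ge N^{-s/d-1/b+3\delta}$. For the symmetric variant the noise is assumed symmetric. The localized triple variant has the same guarantee for input-dependent noise.
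\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Eq.~\ref{eq:size}, $I(\vx)\le I$ implies $\sigma\ge ce^{-I/m}$. Theorem~\ref{thm:upper} with $\delta\downarrow0$ gives $\limsup I^{-1}\log N^*(I)\le\gamma(b)$ for each applicable variant. Conversely, every law in the class with $\sigma=Ce^{-I/m}$ has $I(\vx)\le I$, if $C$ is large. Theorem~\ref{thm:lower} excludes the sample size $\lfloor\sigma^{-1/(s/d+1/\beta+\delta)}\rfloor$, and hence all smaller ones. Letting $\delta\downarrow0$ proves (i), and (ii) follows in the same way. In (iii) the class is larger, so the lower bound persists, and the triple variant matches it because $\beta=\beta_3$.
\end{proof}

\section{Examples}\label{sec:ex}

The table gives exponents for $m=1$. For comparison, learning $f$ to accuracy $\sigma$ takes at least of order $\sigma^{-d/s}$ samples even without noise, since a bump of height $\sigma$ fits in any empty cube of side $C\sigma^{1/s}$.

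\begin{center}
\begin{tabular}{cc|c|cc|c}
$d$&$s$&learning $f$&MI&attained by&MI, symmetric noise\\\hline
1&1&$1$&$2/3$&triples&$1/2$\\
1&2&$1/2$&$1/3$&triples&$1/3$\\
2&2&$1$&$5/7$&triples&$2/3$\\
4&2&$2$&$22/15$&triples&$4/3$\\
6&2&$3$&$24/11$&pairs&$2$
\end{tabular}
\end{center}

For two scalar variables and $s\ge2$, the exponent is $1/(s+1)$. The row $d=4$ has the dimension of the five-variable experiments of \citet{gao15}. Their kNN bound has exponent $1/4$ there, while in the worst case over twice differentiable relationships every estimator needs $22/15$.

\section{Related Work}

\paragraph{MI estimators}
Later corrections for local geometry include local Gaussian fits \citep{gao15b,gov} and local ellipsoids \citep{lord}. These works do not give optimal sample sizes as MI grows. \citet{gorle} find the limiting bias of KSG on a Gaussian channel when $N\asymp e^I$. \citet{ms} show that distribution-free high-confidence lower bounds on MI are $O(\log N)$. That result does not address estimators that exploit a smooth relationship. Minimax results such as \citet{han} fix the smoothness of the density and let the error vanish. Here the error is fixed and the density degenerates.

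\paragraph{Variance estimation in regression}
The closest techniques come from estimating a noise variance of constant order. Three-point residuals go back to \citet{gasser}. Close pairs in random designs were used by \citet{robins} and \citet{shen}. \citet{dobriban} and \citet{aronow} combine close pairs with local polynomial correction, and our statistic $D$ is essentially theirs. The lower bound of \citet{aronow} also uses a decomposition into sparse clusters and interpolation by products of affine factors. What is new here is the treatment of the phase, which the variance does not see: the exponents $\beta_3$ and $\beta_2+2$, and the joint integrability estimate (Lemma~\ref{lem:geom}) that proves their minimum optimal.

\paragraph{Repeated measurements and phase retrieval}
Eq.~\ref{eq:pair} is a cumulant form of the identification argument of \citet{kotlarski}. The uniqueness step in Lemma~\ref{lem:decode} is an elementary relative of the theorem of \citet{marc}. Using sums $U+U'$ and $U-U'$ to obtain equal Fourier moduli is the classical construction of homometric sets \citep{rs}. Comparing Gaussian mixtures by their moments is standard \citep{wy,bnr}.

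\section{Conclusion}

For smooth noisy relationships, each additional nat of MI multiplies the necessary sample size by an explicit factor, up to subexponential corrections. This factor is greater than one for every finite smoothness. It is always smaller than the factor for learning the relationship, and it depends on whether the noise is known to be symmetric.

Our results are asymptotic, and the constant $\eps_0$ may be small. The map $\Phi$ comes from a compactness argument and the tuning uses $s$ and $B$, so a practical adaptive version remains to be found. For input-dependent noise with $\beta_3>\beta_2+2$, we only place the exponent between $\gamma(\beta_2+2)$ and $\gamma(\beta_3)$.

\appendix
\section*{Supplementary Material}

\section{Proof of Lemma~\ref{lem:decode}}\label{app:decode}

\paragraph{Compactness}
Any sequence in $\K_B$ is tight, so along a subsequence the characteristic functions converge locally uniformly. The bound on $\mathcal R$ controls their $L^2$ tails uniformly. Hence the densities $q_n$ converge in $L^2$, and by tightness in $L^1$. The limit is in $\K_B$ by Fatou's lemma. Moments converge because of the exponential moment bound. For every measurable set $E$,
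\[
\Bigl(\int_E\sqrt{q_n}\Bigr)^2\le B\int_Ee^{-|z|^2/B}\,dz,
\]
so $\sqrt{q_n}$ converges in $L^1$ by Vitali's theorem. Since $|q\log q|\lesssim\sqrt q+q^2$, the entropies converge too.

\paragraph{Uniqueness}
On $\K_B$, the cumulant generating function is real analytic on the whole real space and is $O(1+|u|^2)$. If two members share all cumulants of order at least $k_0$, their generating functions differ by a polynomial near zero, and hence everywhere. The growth bound forces its degree to be at most two. If the first two cumulants also agree, the laws are equal.

By compactness, there are therefore $k_1$ and $\eta'>0$ such that agreement within $\eta'$ at the orders $\{1,2\}\cup\{k_0,\dots,k_1\}$ implies that the entropies agree within $\eps$. Otherwise, letting $k_1\to\infty$ and $\eta'\to0$ and passing to a subsequence would give equal laws with different entropies.

\paragraph{Unknown scale}
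On $\K_B$, the trace of $\kappa_2$ lies between positive constants. So $\hat\sigma=(\operatorname{tr}\hat\kappa_2)^{1/2}\asymp\sigma$ for small $\eta$, and the density of $\sigma\xi/\hat\sigma$ lies in a fixed $\K_{B'}$. Choose $k_1,\eta'$ for this $B'$. Choose a finite subset of $\K_{B'}$ that is an $\eta'/3$-net for the maximal distance between the relevant cumulants. Take $\eta$ so small that the tensors $\hat\kappa_k/\hat\sigma^k$ are within $\eta'/3$ of those of $\sigma\xi/\hat\sigma$. The member $q$ of the net that fits them best is then within $\eta'$ of the truth. Set $\Phi(\hat\kappa)=H(q)+\dim(\xi)\log\hat\sigma$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We construct noise laws with different entropies and hide their difference behind a random function $f$. Write $\Hel^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $\mathrm{TV}^2\le\Hel^2\le\mathrm{KL}\le\chi^2$, and that $\Hel^2$ is subadditive over products. The letter $Z$ denotes a standard normal variable or vector, independent of everything else.

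\subsection{Three Noise Laws}

Let $S,S'$ be centered random vectors such that $\sum_j(\E|S|^j)^2/j!$ and $\sum_j(\E|S'|^j)^2/j!$ are finite. Then
\begin{equation}\label{eq:mom}
\chi^2(Z+S\,\|\,Z+S')\le e^{\E|S'|^2/2}\sum_{j\ge1}\frac{|\E S^{\otimes j}-\E S'^{\otimes j}|^2}{j!}.
\end{equation}
To see this, let $q,q'$ be the two densities and $\phi$ the normal density. Jensen's inequality gives $q'\ge\phi e^{-\E|S'|^2/2}$. For independent $S,S'$ we have $\int qq'/\phi=\E e^{\langle S,S'\rangle}$. Expanding the exponentials shows that $\int(q-q')^2/\phi$ equals the sum in Eq.~\ref{eq:mom}.

Fix an even integer $L\ge\beta_2$. Let $U$ be finitely supported, with the same first $L$ moments as $Z$ and with $\E U^{L+1}\ne0$. To obtain $U$, start from Gauss--Hermite quadrature with $L+2$ nodes. Its weights are positive and its Vandermonde matrix is invertible, so we can perturb moment $L+1$ while fixing moments $0,\dots,L$. Let $U'$ and $Z'$ be independent copies of $U$ and $Z$. For $0<a\le1/2$, put
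\[
\zeta_\pm=a(U\pm U'),\qquad\zeta_0=a\sqrt2Z',\qquad\xi_*=Z+\zeta_*\quad(*\in\{+,-,0\}).
\]
The three variables $\zeta_*$ share their first $L$ moments, and $\xi_-$ and $\xi_0$ are symmetric.

The variances agree and $\xi_0$ is Gaussian, so $H(\xi_0)-H(\xi_\pm)=\mathrm{KL}(\xi_\pm\|\xi_0)$. By symmetry, $\zeta_-$ and $\zeta_0$ also share moment $L+1$. Eq.~\ref{eq:mom} therefore gives $\mathrm{KL}(\xi_-\|\xi_0)=O(a^{2L+4})$. This divergence is positive, since $\zeta_-$ is not Gaussian. On the other hand,
\[
\E\xi_+^{L+1}-\E\xi_0^{L+1}=2a^{L+1}\E U^{L+1},
\]
so Cauchy--Schwarz gives $\mathrm{KL}(\xi_+\|\xi_0)\ge\Hel^2(\xi_+,\xi_0)\gtrsim a^{2L+2}$. We fix $a$ so small that
\[
H(\xi_+)<H(\xi_-)<H(\xi_0),
\]
and let $\eps_0$ be one fifth of the smaller gap. These choices depend only on $s$ and $d$.

\subsection{The Cost of Separating a Point or a Pair}

Fix $\nu>s$, and let $\beta_2(\nu),\beta_3(\nu),\beta(\nu)$ be given by Eq.~\ref{eq:beta} with $\nu$ in place of $s$. Write $\|F\|^2=\int|\hat F(\omega)|^2(1+|\omega|)^{2\nu+d}\,d\omega$.

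Fix $n\ge3$ and $T\ge1$. Consider distinct points $z_0=0,z_1,\dots,z_n\in\R^d$, with $r_j=|z_j|$ and $r_1\le\dots\le r_n\le T$. Define
\begin{align*}
\alpha&=\inf\{\|F\|:F(0)=1,\ F(z_j)=0\text{ for }j\ge1\},\\
\alpha'&=\inf\{\|F\|:F(0)=F(z_1)=1,\ F(z_j)=0\text{ for }j\ge2\}.
\end{align*}

\begin{lemma}\label{lem:geom}
There are functions $A,A'$ of the configuration such that
\[
\alpha\lesssim A,\qquad\alpha'\lesssim A'\ \text{ if }r_2\ge3r_1,\qquad\alpha\lesssim A'\ \text{ if }r_2\le4r_1 .
\]
Moreover, $\int A^pA'^q\,dz_1\cdots dz_n<\infty$ whenever $\beta_2(\nu)-1<p<\beta_2(\nu)$ and either $q=0$ or $0<q<\beta_3(\nu)-\beta_2(\nu)$.
\end{lemma}

\begin{proof}
For $i<j$, let $u_{ij}$ be the component of $z_j$ orthogonal to $z_i$, and put $\theta_{ij}=|u_{ij}|/r_j$. If the direction of $z_j$ is uniform, then $\Pr(\theta_{ij}\le y)\lesssim y^{d-1}$. We use four polynomials, each equal to $1$ at the origin. Those that involve $u_{ij}$ are used only when $u_{ij}\ne0$.
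\begin{itemize}
\item $\ell_i(z)=1-\langle z,z_i\rangle/r_i^2$ vanishes at $z_i$, and $|\nabla\ell_i|=1/r_i$.
\item $\ell_{ij}(z)=\ell_i(z)-\ell_i(z_j)\langle z,u_{ij}\rangle/|u_{ij}|^2$ vanishes at $z_i$ and $z_j$, and $|\nabla\ell_{ij}|\le3/(r_i\theta_{ij})$.
\item $g_j(z)=1-\langle z,u_{1j}\rangle/|u_{1j}|^2$ equals $1$ at $z_1$ and vanishes at $z_j$, and $|\nabla g_j|=1/(r_j\theta_{1j})$.
\item $Q_j(z)=1-\langle z,z-z_1\rangle/\langle z_j,z_j-z_1\rangle$, used when $r_j\ge3r_1$, equals $1$ at $z_1$ and vanishes at $z_j$. Its coefficients are $O(r_j^{-2})$.
\end{itemize}
Let $\chi$ be smooth, equal to $1$ for $|z|\le1/2$ and to $0$ for $|z|\ge1$. Put $\chi_r=\chi(\cdot/r)$. For $r\le2T$ and a polynomial $P$ of bounded degree, scaling shows that $\|\chi_rP\|$ is at most a constant times $r^{-\nu}$ times the largest coefficient of $P(r\,\cdot)$.

\emph{Case $\nu\le1$.} The functions $\chi_{r_1}$ and $\chi_{r_2}$ give the three bounds with $A=r_1^{-\nu}$ and $A'=r_2^{-\nu}$. The integral is finite because $p,q<d/\nu$.

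\emph{Case $1<\nu\le2$.} Put $\Delta=r_2^{\nu-1}+\theta_{12}r_3^{\nu-1}$, $A=1/(r_1\Delta)$ and $A'=1/(r_2\Delta)$. The better of $\chi_{r_2}\ell_1$ and $\chi_{r_3}\ell_{12}$ gives $\alpha\lesssim A$. If $r_2\ge3r_1$, the better of $\chi_{r_2}$ and $\chi_{r_3}g_2$ gives $\alpha'\lesssim A'$. If $r_2\le4r_1$, then $A\le4A'$.

Let $b=p+q$, so that $d-1<b<\beta_3(\nu)$. Averaging over the direction of $z_2$ gives
\[
\E\Delta^{-b}\lesssim r_2^{-(\nu-1)b}(r_2/r_3)^{(\nu-1)(d-1)} .
\]
The integral over $z_1$ contributes $O(r_2^{d-p})$. The integral over $z_3$ is bounded, since $(\nu-1)(d-1)<d$. What remains is
\[
\int_0^Tr_2^{\,2d-1-\nu b+(\nu-1)(d-1)}\,dr_2=\int_0^Tr_2^{\,\nu(\beta_3(\nu)-b)-1}\,dr_2<\infty .
\]

\emph{Case $\nu>2$.} Put $w_{ij}=r_j/(r_j+\theta_{ij})$ and
\[
A=\prod_{j\ge1}r_j^{-1}\prod_{j\ge2}w_{j-1,j}^{1/2},\qquad A'=\prod_{j\ge2}r_j^{-2}w_{1j}.
\]
We multiply products of our polynomials by the fixed cutoff $\chi_{2T}$. The better of $\ell_i\ell_j$ and $\ell_{ij}$ vanishes at $z_i$ and $z_j$ and has coefficients $O(w_{ij}/(r_ir_j))$. Thus, for every matching $\mathcal M$ of $\{1,\dots,n\}$,
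\begin{equation}\label{eq:match}
\alpha\lesssim\prod_jr_j^{-1}\prod_{(i,j)\in\mathcal M}w_{ij}.
\end{equation}
Apply this to $\{(1,2),(3,4),\dots\}$ and to $\{(2,3),(4,5),\dots\}$. The geometric mean of the two bounds is $\alpha\lesssim A$.

If $r_2\ge3r_1$, taking the better of $g_j$ and $Q_j$ for each $j\ge2$ gives $\alpha'\lesssim A'$. If $r_2\le4r_1$, use Eq.~\ref{eq:match} with $\mathcal M=\{(1,2)\}$. Since $r_j\lesssim w_{1j}$, this gives $\alpha\lesssim A'$.

In this case $p<d$ and $p/2\ge q$. Since $w_{ij}\le\min(1,r_j/\theta_{ij})$,
\[
A^pA'^q\le\prod_{j\ge1}r_j^{-p}\prod_{j\ge2}\theta_{j-1,j}^{-q}\,\theta_{1j}^{-q},
\]
where the second product is $1$ if $q=0$. If $q>0$, then $2q<d-1$. Integrate the directions in the order $j=n,\dots,2$. By Cauchy--Schwarz, each integral is bounded uniformly in the remaining directions. The radial integrals converge because $p<d$.
\end{proof}

\subsection{Information in One Cluster}

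Let $G$ be a centered stationary Gaussian field on $\R^d$ whose covariance vanishes outside the unit ball and whose spectral density is $\asymp(1+|\omega|)^{-2\nu-d}$. To construct it, multiply the Mat\'ern covariance of index $\nu$ by $\psi*\psi$, where $\psi\ne0$ is smooth, even and supported in the ball of radius $1/2$. This convolves the spectral density with a nonnegative Schwartz function, which preserves its order.

For $t>0$, let $P_*$ be the law of $(G(z_i)/t+\xi_{*,i})_{i=0}^n$, where the $\xi_{*,i}$ are independent copies of $\xi_*$.

\begin{lemma}\label{lem:cluster}
Fix $n\ge0$ and $T\ge1$. Set $z_0=0$, and integrate over $|z_1|,\dots,|z_n|\le T$. For $0<t\le1$,
\[
\int\Hel^2(P_+,P_-)\lesssim t^{b}\quad\text{if }b<\beta(\nu),\qquad
\int\Hel^2(P_-,P_0)\lesssim t^{b}\quad\text{if }b<\beta_2(\nu).
\]
\end{lemma}

\begin{proof}
Adding points can only increase the Hellinger distance, so assume $n\ge3$. Let $\Sigma$ be the covariance matrix of $(G(z_i))_i$. Put $\Gamma=\Sigma/t^2+\mathrm{Id}$ and $v_i=\Gamma^{-1/2}e_i$, so that $|v_i|\le1$. After multiplication by $\Gamma^{-1/2}$, the observation is
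\[
Z+\sum_i\zeta_{*,i}v_i .
\]
Cauchy--Schwarz in the Fourier domain gives $(\sum_ic_iF(z_i))^2\lesssim\|F\|^2c^\top\Sigma c\le t^2\|F\|^2c^\top\Gamma c$ for all $c$. Hence
\begin{equation}\label{eq:rkhs}
\Bigl|\sum_iF(z_i)v_i\Bigr|\lesssim t\|F\|.
\end{equation}

Pair a point with its nearest neighbor if its second nearest neighbor is at least four times as far away. The two points are then mutual nearest neighbors, so the pairs are disjoint. As seen from either member of a pair, $r_2\ge3r_1$. As seen from an unpaired point, $r_2\le4r_1$. Let $A_i,A_i'$ be the functions of Lemma~\ref{lem:geom} with $z_i$ as origin and radius $2T$. By Eq.~\ref{eq:rkhs},
\begin{equation}\label{eq:v}
|v_i|\lesssim tA_i,\qquad|v_i+v_j|\lesssim tA_i'\ \text{ for a pair }\{i,j\},\qquad|v_i|\lesssim tA_i'\ \text{ for unpaired }i .
\end{equation}

We change $\zeta_+$ to $\zeta_-$ one block at a time, where a block is a pair or an unpaired point. The other blocks add an independent vector, which can only reduce the Hellinger distance. For an unpaired point, Eq.~\ref{eq:mom} and the matching moments bound the squared distance by $O(|v_i|^{2L+2})$.

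For a pair, use independent copies of $U$ to couple the two contributions as
\begin{align*}
S_+&=a(U_i+U_i')v_i+a(U_j+U_j')v_j,\\
S_-&=a(U_i-U_j')v_i+a(U_j-U_i')v_j .
\end{align*}
Both have the required laws, and
\[
S_+-S_-=a(U_i'+U_j')(v_i+v_j).
\]
Their moment tensors agree up to order $L$. By telescoping, at order $k>L$ they differ by at most $C^k(|v_i|+|v_j|)^{k-1}|v_i+v_j|$. Eq.~\ref{eq:mom} bounds the squared distance by a constant times $(|v_i|^{2L}+|v_j|^{2L})|v_i+v_j|^2$.

Take $p,q$ as in Lemma~\ref{lem:geom}, with $q\le2$. Note that $p\le L$. The triangle inequality and Eq.~\ref{eq:v} give
\[
\Hel^2(P_+,P_-)\lesssim t^{p+q}\sum_iA_i^pA_i'^q .
\]
Each summand is integrable by Lemma~\ref{lem:geom}, after translating $z_i$ to the origin and summing over the orderings of the other points. The supremum of the allowed values of $p+q$ is $\beta(\nu)$. This proves the first claim.

For the second claim, change one point at a time. This gives $\Hel^2(P_-,P_0)\lesssim\sum_i|v_i|^{2L+2}\lesssim t^p\sum_iA_i^p$, and Lemma~\ref{lem:geom} applies with $q=0$.
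\end{proof}

\subsection{The Full Sample}

We treat general noise. For symmetric noise, replace $(\xi_+,\xi_-,\beta)$ by $(\xi_-,\xi_0,\beta_2)$ throughout.

Since $\beta(\nu)$ is continuous, we can choose $\nu>s$, $\tau>0$ and $0<b<\beta(\nu)$ such that
\[
\nu(1+\tau)/d+1/b<s/d+1/\beta+\delta .
\]
In this subsection put $h=N^{-(1+\tau)/d}$ and $t=\sigma/h^\nu$. Then $Nt^b\to0$.

\paragraph{The two priors}
Let $X$ be uniform, and let the first coordinate of $f$ be
\[
f_1=f_0+G_h,\qquad G_h(x)=h^\nu G(x/h).
\]
If $s\ge1$, take $f_0(x)=x_1$. If $s<1$, take for $f_0$ an independent field constructed like $G$, with index $\nu_0=(1+s)/2$. The first noise coordinate is $\xi_+$ under one hypothesis and $\xi_-$ under the other. Any further coordinates of $f$ equal $x_1$ and have independent standard normal noise. The two values of $H(Y|X)$ are deterministic and differ by at least $5\eps_0$.

\paragraph{Membership in the class}
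For $s'<\nu$, the Kolmogorov continuity theorem and Fernique's theorem show that the $C^{s'}$ norm of $G$ on a fixed cube has Gaussian tails. A union bound over $O(h^{-d})$ overlapping cubes gives
\[
\|G_h\|_{C^{s'}([0,1]^d)}=O_P\bigl(h^{\nu-s'}\sqrt{\log(1/h)}\bigr)=o_P(1).
\]
This controls (A2) and the exponential moments. Adding independent noise decreases $\mathcal R$, so it remains to bound $\mathcal R(q)$ for the law $q$ of $f_1(X)$.

If $s<1$, then $\operatorname{Var}(f_1(x)-f_1(x'))\ge c|x-x'|^{2\nu_0}$ on the cube, with $c=c(s,d)>0$. Hence
\[
\E|\hat q(u)|^2\le\iint e^{-cu^2|x-x'|^{2\nu_0}/2}\,dx\,dx'\le C(s,d)(1+|u|)^{-d/\nu_0}.
\]
Since $d/\nu_0>1$, the mean of $\mathcal R(q)$ is bounded in terms of $s$ and $d$. In particular $q$ has a density almost surely.

If $s\ge1$, fix $0<\vartheta<1\wedge(\nu-1)$, so that $\|G_h\|_{C^{1+\vartheta}}=o_P(1)$. With probability tending to one, for all values of $X_2,\dots,X_d$, the conditional density $\tilde q$ of $f_1(X)$ is bounded by $2$ and supported on an interval of length at most $2$. On that interval its $\vartheta$-H\"older constant is $o_P(1)$. Thus $\|\tilde q(\cdot+y)-\tilde q\|_2^2\le Cy+o_P(1)y^{2\vartheta}$ for $0<y\le1$. Plancherel's theorem gives
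\[
\mathcal R(\tilde q)\asymp\|\tilde q\|_2^2+\int_0^1\|\tilde q(\cdot+y)-\tilde q\|_2^2\,\frac{dy}y\le C+o_P(1),
\]
with absolute constants. By convexity, the same bound holds for $\mathcal R(q)$.

In both cases there is $B_0=B_0(s,d,m)$ such that, for large $N$, with prior probability at least $0.99$ the laws under both hypotheses satisfy (A1)--(A4).

\paragraph{Indistinguishability}
Reveal $f_0$ and condition on the inputs. The only informative data are then $G(z_i)/t+\xi_{\pm,i}$, where $z_i$ is the $i$th input divided by $h$. Join $i$ and $j$ if $|z_i-z_j|\le1$. Under either hypothesis, different connected components are independent.

Fix an integer $T>1/\tau$. A component with more than $T$ points contains $T+1$ points within distance $T$ of one of them. The probability that there is such a component is $\lesssim N(Nh^d)^T=N^{1-\tau T}\to0$. Otherwise, the conditional squared Hellinger distance is at most the sum of the corresponding distances over all subsets with at most $T$ points and diameter at most $T$. By stationarity and Lemma~\ref{lem:cluster}, this sum has expectation
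\[
\lesssim\sum_{n=0}^{T-1}N(Nh^d)^n\,t^b\lesssim Nt^b\to0 .
\]
The total variation distance between the two mixtures therefore tends to zero.

Suppose $\hat I$ had error at most $\eps_0$ with probability at least $2/3$ for every law described in the theorem. Estimate $H(X)$ and the marginal entropies to total accuracy $\eps_0$ by Lemma~\ref{lem:decode}. Eq.~\ref{eq:mi} then gives $H(Y|X)$ within $2\eps_0$. Choosing the nearer of its two possible values identifies either hypothesis with probability at least $0.99\cdot\frac23-o(1)>0.6$. This contradicts the total variation bound. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

All statements below are uniform over the class. By Lemma~\ref{lem:decode}, for independent noise it suffices to show that $\hat\kappa_k/\sigma^k-\kappa_k(\xi)\to0$ in probability for each required $k$.

\paragraph{Interpolation error}
Each interpolation box has expected count $\gtrsim\log^2N$. With probability tending to one, all required points therefore exist, and all noise vectors have norm at most $\log N$. Let $F$ be $f$ minus its interpolant, in cell coordinates. The rescaled Taylor remainder of $f$ has $C^s$ norm $O(h^s)$, and interpolation is bounded and reproduces the Taylor polynomial. Hence $\|F\|_{C^s}\lesssim h^s+\sigma\log N$. We have $\sigma\ge N^{-s/d+2\delta}\rho$ and $\rho\le N^{-2\delta}$. So for large $N$, in every cell,
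\begin{equation}\label{eq:F}
\|F\|_{C^s}\le\sigma\Lambda,\qquad\Lambda:=N^{-\delta}/\rho\in[1,N].
\end{equation}
The residuals are $R_i=F(z_i)+\sigma\xi_i$.

\paragraph{Number of kept cells}
Given the cell labels of the second half, the selected positions are independent, with densities at least $B^{-2}$ in cell coordinates. The pair test therefore succeeds with probability $\gtrsim\rho^{\beta_2}$.

For triples, put $r=\rho^{1/(s\wedge2)}$ and $w=\rho^{1/(s\wedge1)}$. Require that $z_1\in[1/4,3/4]^d$, that $r/2\le|z_1-z_2|\le r$, and that $z_0$ lie in the prescribed tube. The tube has radius $w$ and length at least $r/\log N$. The probability is thus $\gtrsim r^{d+1}w^{d-1}/\log N=\rho^{\beta_3}/\log N$.

There are $\asymp N/\log^2N$ cells. By Chebyshev's inequality, with probability tending to one the number $J$ of kept cells satisfies $J\gtrsim N^{\delta b}/\log^3N$ in every variant. In the general pair variant, where $b=\beta_2+2$, we get the stronger bound
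\begin{equation}\label{eq:J}
J\gtrsim\rho^{-2}N^{\delta b}/\log^2N,\qquad\text{so that}\qquad\Lambda/\sqrt J\to0 .
\end{equation}
Now condition on the first half and on all inputs, assuming Eq.~\ref{eq:F} and these bounds on $J$. The noise vectors in the kept cells remain independent, with their original laws.

\paragraph{Triples}
Compare $F(z_0)$ with $F(\lambda z_1+(1-\lambda)z_2)$, and compare the latter with the linear interpolant. This gives
\[
|F(z_0)-\lambda F(z_1)-(1-\lambda)F(z_2)|\lesssim\sigma\Lambda\,(w^{s\wedge1}+r^{s\wedge2})=2\sigma N^{-\delta}.
\]
Also $\lambda\to1/2$ uniformly, and $J\to\infty$. By Chebyshev's inequality, each empirical moment of $W/\sigma$ converges in probability to the corresponding moment of $\xi_0-(\xi_1+\xi_2)/2$, where the three terms are independent copies of $\xi$. The $k$th cumulant of this vector is $(1+2(-1/2)^k)\kappa_k(\xi)$, and the factor is at least $3/4$ for $k\ge2$. So Eq.~\ref{eq:triple} is consistent.

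\paragraph{Pairs}
Choose a kept cell uniformly at random, and put $\mu=F(z_1)/\sigma$ and $e=(F(z_1)-F(z_2))/\sigma$. Then
\[
(R_1,D)/\sigma=(\mu+\xi,\ e+\xi-\xi'),\qquad|\mu|\lesssim\Lambda,\qquad|e|\lesssim N^{-\delta},
\]
and $(\mu,e)$, $\xi$ and $\xi'$ are independent. As above, the empirical cumulants of $D/\sigma$ converge to $(1+(-1)^k)\kappa_k(\xi)$. This handles $k=2$, and all $k$ for symmetric noise.

For the joint cumulant, independence and multilinearity give
\[
\sigma^{-k}\cum(R_1,D,\dots,D)=\kappa_k(\xi)+\cum(\mu,e,\dots,e)=\kappa_k(\xi)+O(\Lambda N^{-\delta(k-1)}).
\]
The last term vanishes for $k\ge k_0$, since $\Lambda\le N$.

It remains to bound the sampling error. The joint cumulant is a fixed polynomial in moments of $(R_1,D)/\sigma$. In each monomial, exactly one moment contains $R_1$, and it contains it linearly. That moment is $O(\Lambda)$ and has empirical error $O_P(\Lambda/\sqrt J)$. The other moments are $O(1)$ and have empirical error $O_P(1/\sqrt J)$. The total error is $O_P(\Lambda/\sqrt J)$, which vanishes by Eq.~\ref{eq:J}. So Eq.~\ref{eq:pair} is consistent.

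\paragraph{Input-dependent noise}
Here $H(Y|X)=m\log\sigma+\E H(p_X)$. By Lemma~\ref{lem:decode}, the entropy and each moment of $p_x$ are uniformly continuous in $x$, with a modulus common to the class. Take a fixed grid, and let $x_C$ be the center of its cube $C$. The cells contained in $C$ form a fixed positive fraction of all cells, so the counts and bias bounds for triples apply within $C$.

The noise vectors are independent given the inputs. The empirical moments of $W/\sigma$ in $C$ therefore differ from the limiting moments for the noise law $p_{x_C}$ by $o_P(1)$, plus a term that vanishes with the mesh of the grid. Choose the mesh so small that the resulting cumulant errors are at most $\eta/2+o_P(1)$, and that $|H(p_x)-H(p_{x_C})|\le\eps/8$ on each $C$.

With probability tending to one, each local value of $\Phi$ is then within $\eps/4$ of $m\log\sigma+H(p_{x_C})$. The empirical frequencies sum to one and the entropies $H(p_{x_C})$ are bounded, so using these frequencies as weights adds only $o_P(1)$. The total error in $H(Y|X)$ is below $\eps/2$ with probability tending to one, and Eq.~\ref{eq:mi} completes the proof. \qed

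\end{document}
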